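# Viscosity approximation for an equilibrium problem and a nonexpansive mapping without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iemoto and Takahashi proved that a viscosity scheme converges strongly when a monotone equilibrium problem and a nonexpansive mapping have a common solution. We replace this assumption by the solvability of a hierarchical problem, together with a condition linking the parameters to the data. Both hold automatically in their setting. We also identify the limit in several regimes where the resolvent parameters tend to zero. For the class of bifunctions with a given growth function, we find the necessary and sufficient condition on these parameters. Finally, we consider classes defined by families of growth functions bounded by $t^2$. If any deterministic resolvent algorithm converges on such a class in dimension three, then the viscosity scheme, with parameters fixed in advance, converges on it in every Hilbert space. No such algorithm converges on all solvable problems.

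*Mathematics Subject Classification:* 47J25, 47H09, 90C33.

*Key words and phrases:* Viscosity approximation, equilibrium problem, nonexpansive mapping, inconsistent problem, hierarchical minimization.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and a bifunction $T:C\times C\to\mathbf R$. A point $x\in C$ solves the equilibrium problem for $T$ if
$$T(x,y)\ge0\quad\text{for all }y\in C. \tag{1}$$
We write $EP(T)$ for the set of solutions and $F(S)$ for the fixed point set of a nonexpansive mapping $S:C\to H$.

Building on Moudafi's viscosity method [12], Iemoto and Takahashi [9] took a contraction $f:H\to H$ and a point $x_1\in H$, and studied the scheme
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta_nSu_n+(1-\beta_n)x_n\big). \tag{2}$$
Here $T_r$ is the resolvent of $T$, $r_n>0$, and $\alpha_n,\beta_n\in[0,1]$ satisfy
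$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1. \tag{3}$$

**Theorem 1.1** (Iemoto–Takahashi [9]). *Assume (A1)–(A4) below, (3), $\inf_n r_n>0$ and $|r_{n+1}-r_n|\to0$. If $F(S)\cap EP(T)\neq\emptyset$, then $\{x_n\}$ converges strongly to the point $z=P_{F(S)\cap EP(T)}f(z)$.*

Arguments such as Maingé's [10] make the condition on $r_{n+1}-r_n$ unnecessary. Recently Sulaver [16], for $\beta_n=1$ and strongly quasi-nonexpansive $S$, replaced the lower bound on $r_n$ by $\alpha_n=o(r_n^2)$ and showed that the exponent is sharp. That paper also finds the limit at the scale $\alpha_n\asymp r_n^2$ in a linear model, and asks about skew operators with nonzero compression to the fixed subspace. These results all concern problems with a common solution.

Without a common solution, one may solve one problem over the solution set of the other. Cabot [7] and Attouch, Czarnecki and Peypouquet [1, 2] studied such hierarchical problems under summability conditions on a penalty gap. In infinite dimensions their convergence is in general weak or ergodic. For other schemes, Marino and Xu [11] obtained strong convergence from a Hölder error bound and regularly varying parameters, while Moudafi [13] assumed a rate for the iterates themselves.

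We study the unchanged scheme (2), under (3), without assuming a common solution.

- Theorem 3.1 gives strong convergence when the variational inequality for $I-S$ over $EP(T)$ is solvable, $r_n$ is large enough, and a defect $\omega(r_n)$ is small relative to $\alpha_n$ on average. It contains Theorem 1.1.
- Theorems 3.2 and 3.3 treat $r_n\to0$. The latter concerns the scale $\alpha_n\asymp r_n^2$ and covers the operators asked about in [16], provided $S$ is a metric projection, a multiplier exists and $r_n$ varies slowly.
- Theorem 4.1 determines exactly which $\{r_n\}$ work for all bifunctions with a given growth function. Theorem 4.2 is a counterpart for minimization over $F(S)$, exact for nonincreasing $\{r_n\}$.
- Theorem 4.3 shows that no deterministic resolvent algorithm handles a family of growth functions bounded by $t^2$ that (2) cannot handle. In particular, some condition on the data is unavoidable.

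The energy and weak cluster point arguments follow [10, 16], and our defects are analogues of the gaps in [1, 7]. Comparison with a fixed regularized solution comes from [15]. Theorem 3.2(i) is close to Yamada's method [18], and the primal–dual operator in Theorem 3.3 is that of [6]. Theorem 4.3 combines a resisting oracle [14] with an oscillation argument of the kind used in [4].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_K$ for the metric projection onto $K$. From now on, $S:C\to H$ is nonexpansive, $f$ has contraction constant $\rho<1$, (3) holds, and $T$ satisfies:

- (A1) $T(x,x)=0$;
- (A2) $T(x,y)+T(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}T(tz+(1-t)x,y)\le T(x,y)$;
- (A4) $T(x,\cdot)$ is convex and lower semicontinuous,

for all $x,y,z\in C$. The sequences $\{x_n\}$ and $\{u_n\}$ are given by (2).

**Lemma 2.1** ([5, 8, 17]). *For $x\in H$ and $r>0$ there is exactly one $u=T_rx\in C$ such that*
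$$rT(u,y)+\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$
*Define $Ap=\{\xi:T(p,y)\ge\langle\xi,y-p\rangle\text{ for all }y\in C\}$ for $p\in C$, and $Ap=\emptyset$ otherwise. Then $A$ is maximal monotone, $A^{-1}0=EP(T)$ and $T_r=(I+rA)^{-1}$.*

By (A2), the point $u=T_rx$ satisfies
$$\langle x-u,u-p\rangle\ge rT(p,u)\quad\text{for all }p\in C. \tag{4}$$
The right side is nonnegative if $p\in EP(T)$.

**Lemma 2.2** (see [3]). *Let $\mathcal M$ be maximal monotone on a Hilbert space.*

1. *If $\xi_k\in\mathcal Mv_k$, $v_k\rightharpoonup v$ and $\xi_k\to0$, then $0\in\mathcal Mv$.*
2. *The set $Z=\mathcal M^{-1}0$ is closed and convex. If $Z\ne\emptyset$, then $(I+R\mathcal M)^{-1}x\to P_Zx$ as $R\to\infty$.*

**Lemma 2.3.**

1. *$F(S)$ is closed and convex. If $v_k\in C$, $v_k\rightharpoonup v$ and $Sv_k-v_k\to d$, then $Sv=v+d$.*
2. *Let $\phi:C\to\mathbf R$ be convex, lower semicontinuous and nonnegative on $F(S)$. For every bounded $D\subset C$ and $\varepsilon>0$ there is $L$ such that $\phi(v)\ge-\varepsilon-L\|v-Sv\|^2$ on $D$.*

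*Proof.* Part 1 is classical; see [3]. If part 2 fails, choose $v_k\in D$ with $\phi(v_k)<-\varepsilon-k\|v_k-Sv_k\|^2$. Since $\phi$ is bounded below on $D$, we have $v_k-Sv_k\to0$. A weak cluster point $v$ then lies in $F(S)$ and satisfies $\phi(v)\le-\varepsilon$, a contradiction. $\square$

We call a nonnegative sequence $\{e_n\}$ **negligible** if for every $\varepsilon>0$ there is $N$ such that
$$\sum_{k=m}^ne_k\le\vareps\Big(1+\sum_{k=m}^n\alpha_k\Big)\quad\text{for all }n\ge m\ge N.$$
Negligible sequences tend to zero. Summable sequences, sequences that are $o(\alpha_n)$, and sums of these are negligible.

Write (2) as $x_{n+1}=V_nx_n$. Fix $\sigma>0$ with $\sigma\le\beta_n\le1-\sigma$ for large $n$. Given a candidate limit $z$, let $B$ be the closed unit ball about $z$ and put $h=f(z)-z$. For $x\in B$ we abbreviate
$$u=T_{r_n}x,\qquad a=x-u,\qquad b=u-Su,\qquad \bar x=x-\beta_n(a+b).$$
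Estimates below are for large $n$, and the symbols $O$ and $o$ are uniform in $x\in B$.

**Lemma 2.4.** *Suppose that for every $\varepsilon>0$ there is $N$ such that*
$$\|v_{n+1}-z\|^2\le\|v_m-z\|^2+\varepsilon+\sum_{k=m}^n\alpha_k\big(\varepsilon-(1-\rho)\|v_k-z\|^2\big)$$
*whenever $n\ge m\ge N$, and $v_k\in B$ and $v_{k+1}=V_kv_k$ for $m\le k\le n$. Then $x_n\to z$.*

*Proof.* Take $\varepsilon$ so small that $\eta=\varepsilon/(1-\rho)\le1/3$. Start an orbit at $v_N=z$ and put $s_k=\|v_k-z\|^2$. We claim that $s_k\le3\eta$ for all $k\ge N$.

Suppose this holds up to $n$, and let $m\le n$ be the last index with $s_m\le\eta$. The summands with $k>m$ are nonpositive, so $s_{n+1}\le\eta+2\varepsilon\le3\eta$. This proves the claim.

Since $V_n$ has Lipschitz constant at most $1-(1-\rho)\alpha_n$, we have $x_n-v_n\to0$. Hence $\limsup_n\|x_n-z\|^2\le3\eta$, and $\eta$ is arbitrarily small. $\square$

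**Lemma 2.5.** *If the points $u$ are bounded uniformly in $x\in B$ and large $n$, there is $M$ such that*
$$\|V_nx-z\|^2\le\|\bar x-z\|^2-2(1-\rho)\alpha_n\|x-z\|^2+2\alpha_n\langle h,x-z\rangle+M\alpha_n(\|a+b\|+\alpha_n).$$

*Proof.* Expand the square of $V_nx-z=\bar x-z+\alpha_n(f(x)-\bar x)$. Replacing $\bar x$ by $x$ in the cross term costs $O(\alpha_n\|a+b\|)$. Finally,
$$\langle f(x)-x,x-z\rangle\le\langle h,x-z\rangle-(1-\rho)\|x-z\|^2.\qquad\square$$

## 3. Main theorems

Suppose that $E=EP(T)$ is nonempty, and put $G=F(SP_E)$. This closed convex set consists of the points $Sw$ for which
$$w\in E\quad\text{and}\quad\langle w-Sw,y-w\rangle\ge0\ \text{ for all }y\in E.$$

**Theorem 3.1.** *Assume that $E$ and $G$ are nonempty. Let $z$ be the fixed point of $P_Gf$, and put $w=P_Ez$, $d=z-w$ and*
$$\omega(r)=\sup_{\|x-z\|\le1}\big\langle d-(x-T_rx),\,T_rx-w\big\rangle .$$
*Then $\omega\ge0$, and $\omega(r)\to0$ as $r\to\infty$. If*
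$$\frac{\|d\|+\sqrt{\alpha_n}}{r_n}\to0\quad\text{and}\quad\{\omega(r_n)\}\text{ is negligible}, \tag{5}$$
*then $x_n\to z$ and $u_n\to w$ strongly.*

*Proof.* We have $Sw=z$, and $\langle d,y-w\rangle\le0$ for $y\in E$. The points $T_rx$, with $x\in B$ and $r>0$, are bounded because $T_rw=w$.

Taking $x=z$ in the supremum, and using (4), we obtain
$$\|T_rz-w\|^2\le\omega(r)\le\sup_{x\in B}\langle d,T_rx-w\rangle. \tag{6}$$
If $r\to\infty$ along a sequence and $x$ varies in $B$, then $(x-T_rx)/r\to0$. By Lemma 2.2, all weak cluster points of $T_rx$ lie in $E$. Thus $\omega(r)\to0$.

Since $x-z=(u-w)+(a-d)$,
$$\|Su-z\|^2\le\|u-w\|^2\le\|x-z\|^2-\|a-d\|^2+2\omega(r_n).$$
Put $\Delta=\|a-d\|^2+\|a+b\|^2$. The identity for the squared norm of a convex combination gives
$$\|\bar x-z\|^2\le\|x-z\|^2-\sigma^2\Delta+2\omega(r_n).$$
By Lemma 2.5,
$$\|V_nx-z\|^2\le\big(1-2(1-\rho)\alpha_n\big)\|x-z\|^2+2\omega(r_n)+R_n(x), \tag{7}$$
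where
$$R_n(x)=2\alpha_n\langle h,x-z\rangle+M\alpha_n(\|a+b\|+\alpha_n)-\sigma^2\Delta .$$

We claim that for every $\varepsilon>0$ we have $R_n\le\varepsilon\alpha_n$ on $B$ for all large $n$. Otherwise, along a sequence of indices and points of $B$,
$$\Delta=O(\alpha_n)\quad\text{and}\quad\liminf\,2\langle h,x-z\rangle\ge\varepsilon. \tag{8}$$
We may assume that $u\rightharpoonup v$. By (5) and (8), $a/r_n\to0$, so $v\in E$. Also $a\to d$ and $Su-u=-b\to d$, so $Sv=v+d$ by Lemma 2.3.

Passing to the limit in $\langle a,u-w\rangle\ge0$ gives $\langle d,v-w\rangle\ge0$. Hence
$$\langle d,y-v\rangle\le\langle d,y-w\rangle\le0\quad\text{for all }y\in E.$$
Thus $P_E(v+d)=v$, and $v+d\in G$. Since $x\rightharpoonup v+d$ and $z=P_Gf(z)$, the limit of $\langle h,x-z\rangle$ is nonpositive. This contradicts (8) and proves the claim.

Summing (7) along an orbit in $B$ now verifies the hypothesis of Lemma 2.4. So $x_n\to z$. By (6),
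$$\|u_n-w\|\le\|x_n-z\|+\sqrt{\omega(r_n)}\to0.\qquad\square$$

Treating $T_{r_n}$ as an inexact projection by means of (6) would require $\{\sqrt{\omega(r_n)}\}$ to be negligible. The weaker condition (5) leads to the exact threshold of Theorem 4.1.

**Corollary 3.1.** *If $F(S)\cap EP(T)\ne\emptyset$ and $\alpha_n=o(r_n^2)$, the conclusion of Theorem 1.1 holds.*

*Proof.* Take $p\in F(S)\cap E$. For $v\in G$,
$$\|v-p\|^2\le\|P_Ev-p\|^2\le\|v-p\|^2-\|v-P_Ev\|^2.$$
Therefore $G=F(S)\cap E$ and $d=0$. By (6), $\omega=0$. $\square$

This recovers Theorem 1.1, with the threshold of [16]. The next corollary needs no common solution.

**Corollary 3.2.** *Let $E$ and $G$ be nonempty. Suppose that, for some $c,\theta>0$,*
$$\operatorname{dist}(T_rx,E)\le c\,(\|x-T_rx\|/r)^\theta$$
*for $x\in B$ and large $r$. If $\{r_n^{-\theta}\}$ is negligible, then $x_n\to z=P_Gf(z)$.*

*Proof.* We have $r_n\to\infty$. By (6), $\omega(r)\le\|d\|\sup_{x\in B}\operatorname{dist}(T_rx,E)=O(r^{-\theta})$. $\square$

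When $r_n\to0$, the two problems exchange roles. Put
$$\Omega=\{v\in F(S):T(v,y)\ge0\text{ for all }y\in F(S)\}.$$

**Theorem 3.2.** *Suppose that $F(S)\ne\emptyset$, $r_n\to0$ and $\lambda_n=\alpha_n/(\beta_nr_n)\to\lambda\in[0,\infty]$.*

*(i) If $\lambda>0$, then $\{x_n\}$ converges strongly to the unique $z\in F(S)$ with*
$$\lambda^{-1}T(z,y)+\langle z-f(z),y-z\rangle\ge0\quad\text{for all }y\in F(S).$$

*(ii) Let $\lambda=0$, $\Omega\neq\emptyset$ and $z=P_\Omega f(z)$. Put*
$$\kappa(r)=\sup\{-rT(z,v)-\langle v-Sv,v-z\rangle:\ v\in C,\ \|v-z\|\le2\}.$$
*Then $0\le\kappa(r)=o(r)$ as $r\to0$. Moreover, $x_n\to z$ strongly if $\{\kappa(cr_n)\}$ is negligible for every $c>0$ and one of the following holds:*

- *(a) every $v\in F(S)$ with $T(z,v)\le0$ lies in $\Omega$, as is the case when $T(x,y)=g(y)-g(x)$;*
- *(b) $\{|\lambda_{n+1}-\lambda_n|\}$ is negligible, as is the case when $\{\lambda_n\}$ is monotone.*

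*Proof.* Let $J_R$ be the resolvent of the restriction of $T$ to $F(S)\times F(S)$, and let $J_0=P_{F(S)}$. In (i), $z$ is the fixed point of the contraction $J_{1/\lambda}f$.

In both cases $T(z,\cdot)$ has a continuous affine minorant. By (4),
$$\|T_rz-z\|^2\le O(r)(1+\|T_rz-z\|).$$
Hence $T_{r_n}z\to z$, and $\|u-z\|\le2$ for $x\in B$.

For $p\in F(S)$ put $D_p=\langle b,u-p\rangle$. Nonexpansiveness gives $2D_p\ge\|b\|^2$. By (4),
$$\|\bar x-p\|^2\le\|x-p\|^2-2\beta_nr_nT(p,u)-\beta_n\big[\|a\|^2+(2D_p-\|b\|^2)+(1-\beta_n)\|a+b\|^2\big].$$
Since $\|b\|^2\le2\|a\|^2+2\|a+b\|^2$, the bracket is at least $\frac\sigma2(\|a\|^2+D_p)$. With $\gamma=\sigma^2/8$ we get
$$\|\bar x-p\|^2\le\|x-p\|^2-2\beta_nr_nT(p,u)-4\gamma(\|a\|^2+D_p). \tag{9}$$
Take $p=z$ and apply Lemma 2.5. Young's inequality absorbs the terms $O(\alpha_n(\|a\|+\|b\|))$, leaving
$$\|V_nx-z\|^2\le\big(1-2(1-\rho)\alpha_n\big)\|x-z\|^2+Q_n(x)+O(\alpha_n^2), \tag{10}$$
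where
$$Q_n(x)=2\alpha_n\langle h,u-z\rangle-2\beta_nr_nT(z,u)-2\gamma D_z .$$

*Case (i).* Suppose that $Q_n(x)>\varepsilon\alpha_n$ along a sequence of indices and points of $B$. As $T(z,u)$ is bounded below, $D_z=O(\alpha_n)$. Along a subsequence, $u\rightharpoonup v\in F(S)$. Weak lower semicontinuity gives
$$\langle h,v-z\rangle-\lambda^{-1}T(z,v)\ge\varepsilon/2,$$
contrary to the definition of $z$. So $Q_n\le\varepsilon\alpha_n$ on $B$ for large $n$, and Lemma 2.4 applies.

*Case (ii).* Taking $v=z$ shows that $\kappa\ge0$. Lemma 2.3(2), with $\phi=T(z,\cdot)$, shows that $\kappa(r)=o(r)$. Considering the two signs of $T(z,u)$, we find
$$Q_n(x)\le\gamma\kappa(2r_n/\gamma)+Q_n'(x),$$
where
$$Q_n'(x)=2\alpha_n\langle h,u-z\rangle-2\beta_nr_nT(z,u)^+-\gamma D_z.$$
The term containing $\kappa$ is negligible, so only $Q_n'$ remains to be estimated.

Assume (a), and suppose that $Q_n'(x)>\varepsilon\alpha_n$ along a sequence. Then $T(z,u)^+=O(\lambda_n)\to0$ and $D_z\to0$. Any weak cluster point $v$ of the points $u$ therefore lies in $\Omega$. But $\langle h,v-z\rangle\ge\varepsilon/2$, which is impossible. So Lemma 2.4 applies.

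Assume (b), and fix $\delta\in(0,1]$. By Lemma 2.2(2), choose $R>0$ so that $p=J_Rf(z)$ satisfies $\|p-z\|\le\delta$. The function
$$\phi(v)=T(p,v)-R^{-1}\langle f(z)-p,v-p\rangle$$
is nonnegative on $F(S)$. By Lemma 2.3(2), $-2\beta_nr_n\phi(u)\le4\gamma D_p+o(r_n)$. Using (9) and $\alpha_n=o(r_n)$, we obtain
$$\|V_nx-p\|^2\le\|x-p\|^2-\frac{2\beta_nr_n}{R}\langle f(z)-p,u-p\rangle+o(r_n).$$
Multiply by $R\lambda_n$. Replacing $p$ by $z$ in the inner product changes it by at most $(\|h\|+3)\delta$. Hence
$$Q'_n(x)\le2\alpha_n\langle h,u-z\rangle\le R\lambda_n\big(\|x-p\|^2-\|V_nx-p\|^2\big)+2(\|h\|+3)\delta\alpha_n+o(\alpha_n).$$
Along an orbit $v_m,\dots,v_n$ in $B$, summation by parts bounds the sum of the first terms on the right by
$$4R\Big(\lambda_m+\sum_{k=m}^{n-1}|\lambda_{k+1}-\lambda_k|\Big).$$
Choosing first $\delta$ small and then $N$ large verifies the hypothesis of Lemma 2.4. $\square$

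For a metric projection, the scale $\alpha_n\asymp r_n^2$ selects a solution together with a Lagrange multiplier. The conditions on the parameters here do not depend on the data.

**Theorem 3.3.** *Let $S=P_K$ on $C$, where $K\subset H$ is nonempty, closed and convex. Let $N_K$ be the normal cone operator of $K$, and suppose that*
$$Z=\{(p,q):-q\in Ap,\ q\in N_Kp\}\ne\emptyset .$$
*Assume that $\alpha_n/(\beta_nr_n^2)\to\mu\in(0,\infty)$ and that $\{|r_{n+1}-r_n|\}$ is negligible. Then $x_n\to z$ strongly, where $(z,q)$ is the unique point of $Z$ with*
$$\mu\langle z-f(z),p-z\rangle+\langle q,q'-q\rangle\ge0\quad\text{for all }(p,q')\in Z. \tag{11}$$

*Proof.* The operator
$$\mathcal M(p,q')=(Ap+q')\times(N_K^{-1}q'-p)$$
on $H\times H$ is maximal monotone, being the sum of $A\times N_K^{-1}$ and a bounded skew operator. Its zero set is $Z$. Problem (11) is strongly monotone and Lipschitz, so it has a unique solution $W=(z,q)$. With $\nu=(\mu h,-q)$, it reads $P_Z(W+\nu)=W$.

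We have $r_n\to0$ and $T_{r_n}(z-r_nq)=z$, so the points $u$ are bounded. Put $U=(u,b/r_n)$.

Let $W'=(p,q')$ and $\xi\in\mathcal MW'$. Put $p_n=p-r_nq'$ and $e'=b-r_nq'$. Since $a/r_n\in Au$ and $b\in N_K(u-b)$, adding the monotonicity inequalities for $A$ and $N_K$ gives
$$\langle a+b,u-p\rangle\ge r_n\langle\xi,U-W'\rangle+\|e'\|^2+r_n\langle e',q'\rangle .$$
Also $x-p_n=(u-p)+(a+b)-e'$. Expanding $\|\bar x-p_n\|^2$ and using $2\langle a+b,e'\rangle\le\|a+b\|^2+\|e'\|^2$, we get
$$\|\bar x-p_n\|^2\le\|x-p_n\|^2-\sigma^2(\|a+b\|^2+\|e'\|^2)-2\beta_nr_n\big(\langle\xi,U-W'\rangle+\langle e',q'\rangle\big). \tag{12}$$

First take $W'=W$ and $\xi=0$, and write $z_n=z-r_nq$ and $e=b-r_nq$. In Lemma 2.5, replacing $z$ by $z_n$ in the first two squared norms costs $O(\alpha_nr_n)$. Using $a=(a+b)-e-r_nq$ and Young's inequality, we obtain
$$\begin{aligned}\|V_nx-z_n\|^2\le{}&\|x-z_n\|^2-2(1-\rho)\alpha_n\|x-z\|^2\\&+2\beta_nr_n^2\langle\nu,U-W\rangle-\tfrac{\sigma^2}2\|e\|^2+o(\alpha_n).\end{aligned} \tag{13}$$

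Next fix $\delta\in(0,1]$, and choose $R$ so that $W'=(I+R\mathcal M)^{-1}(W+\nu)$ lies within $\delta$ of $W$. Apply (12) with $\xi=\nu'/R$, where $\nu'=\nu+W-W'$. The terms $-\sigma^2\|e'\|^2-2\beta_nr_n\langle e',q'\rangle$ are at most $O(r_n^2)$, and $V_nx-\bar x=O(r_n^2)$. Therefore
$$2\beta_nr_n^2\langle\nu',U-W'\rangle\le Rr_n\big(\|x-p_n\|^2-\|V_nx-p_n\|^2\big)+o(\alpha_n).$$
Moreover,
$$|\langle\nu',U-W'\rangle-\langle\nu,U-W\rangle|\le M_1\delta(1+\|e\|/r_n),$$
with $M_1$ independent of $\delta$. By Young's inequality, the second line of (13) is at most
$$Rr_n\big(\|x-p_n\|^2-\|V_nx-p_n\|^2\big)+M_2\delta\alpha_n+o(\alpha_n),$$
with $M_2$ independent of $\delta$.

Now sum along an orbit $v_m,\dots,v_n$ in $B$. The changes in $z_k$, $p_k$ and the weight $r_k$ cost $O(\sum_{k=m}^n|r_{k+1}-r_k|)$. The boundary terms, including the replacement of $z_k$ by $z$ at the endpoints, cost $O(r_m+r_n)$. Choosing $\delta$ small and then $N$ large, we conclude by Lemma 2.4. $\square$

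## 4. Applications

The bifunction of a lower semicontinuous convex function $g:C\to\mathbf R$ is $T(x,y)=g(y)-g(x)$. In this case $E=\operatorname{argmin}g$, and $T_rx$ minimizes $rg+\frac12\|\cdot-x\|^2$ on $C$. We first derive explicit conditions for convergence from the growth of $T$, and then use convex minimization to show that they cannot be improved.

A **growth function** is a continuous convex function $\varphi:[0,1]\to[0,\infty)$ whose only zero is $0$. We say that $T$ *has growth $\varphi$* if $E\ne\emptyset$ and, for some $c>0$ and $\delta\in(0,1]$,
$$T(w,v)\ge c\,\varphi(\operatorname{dist}(v,E))\quad\text{whenever }w\in E,\ v\in C,\ \operatorname{dist}(v,E)\le\delta. \tag{14}$$
Put
$$\Psi_\varphi(r)=\max_{0\le t\le1}\,(t-r\varphi(t)).$$
This function is nonincreasing and tends to zero as $r\to\infty$.

**Lemma 4.1.** *In Theorem 3.1, assume (14) and $d\ne0$. Then $\omega(r)\le\|d\|\Psi_\varphi(cr/\|d\|)$ for large $r$.*

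*Proof.* Let $v=T_rx$ and $t=\operatorname{dist}(v,E)$. By (4), the expression defining $\omega(r)$ is at most $\|d\|t-rT(w,v)$. If $t\le\delta$, apply (14).

If $t>\delta$, use $T(w,P_Ev)=0$ and convexity on the segment $[P_Ev,v]$. This gives $T(w,v)\ge ct\varphi(\delta)/\delta$, so the expression is nonpositive for large $r$. $\square$

**Theorem 4.1.** *Fix a growth function $\varphi$, sequences satisfying (3), and any positive sequence $\{r_n\}$. The following are equivalent.*

1. *For all $H,C,T,S,f,x_1$ such that $T$ has growth $\varphi$ and $G\ne\emptyset$, the sequence $\{x_n\}$ converges strongly to $z=P_Gf(z)$.*
2. *The same holds for bifunctions of convex functions in $\mathbf R^2$ and constant $f$.*
3. *$\{\Psi_\varphi(cr_n)\}$ is negligible for every $c>0$.*

*Proof.* Assume 3. Since $\Psi_\varphi(cr_n)\ge1-cr_n\varphi(1)$ for every $c>0$, we have $r_n\to\infty$. Theorem 3.1 and Lemma 4.1 give 1, and 1 contains 2.

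Assume 2 and fix $c>0$. Put
$$C_0=\{(s,t):\tfrac12\le s\le1,\ 0\le t\le s\},\qquad g_0(s,t)=cs\,\varphi(t/s).$$
The minimizers form $E_0=[\frac12,1]\times\{0\}$, and $g_0(s,t)\ge c\varphi(t)$. The formula for $g_0$ defines a sublinear function on the cone generated by $C_0$.

Let $v=T_rx$ have first coordinate less than $1$. Testing the resolvent inequality at $v+\varepsilon(1,t)$, for small $\varepsilon>0$, gives
$$\langle x-v,(1,t)\rangle\le rc\,\varphi(t)\quad\text{for }0\le t\le1. \tag{15}$$

Take $S(s,t)=(s,2)$, so that $G=[\frac12,1]\times\{2\}$, and take $f\equiv x_1=z=(\frac34,2)$. Write $x_n=(\xi_n,2)$ and $u_n=(s_n,t_n)$. Then
$$(1-\alpha_n)\beta_n(s_n-\xi_n)=\xi_{n+1}-\xi_n+\alpha_n(\xi_n-\tfrac34). \tag{16}$$
By 2, $\xi_n\to\frac34$, and hence $s_n\to\frac34$. Since $2-t_n\ge1$, (15) gives $s_n-\xi_n\ge\Psi_\varphi(cr_n)$ for large $n$. Summing (16) proves 3. $\square$

For example, let $\varphi(t)=t^\ell$ with $\ell>1$, $\alpha_n=1/n$ and $r_n=n^\zeta$. Then convergence holds on the whole class exactly when $\zeta>\ell-1$.

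We next minimize a convex function over $F(S)$.

**Theorem 4.2.** *Let $\ell\ge2$, $r_n\to0$ and $\alpha_n=o(r_n)$. Consider the problems in which $C=H$, $T$ is the bifunction of a continuous convex function $g$, the set $\Omega=\operatorname{argmin}_{F(S)}g$ is nonempty, and on each bounded set*
$$\langle v-Sv,v-p\rangle\ge c\operatorname{dist}(v,F(S))^\ell\quad\text{for all }p\in F(S) \tag{17}$$
*with some $c>0$. If $\{r_n^{\ell/(\ell-1)}\}$ is negligible, then $x_n\to z=P_\Omega f(z)$ strongly for all these problems. The converse holds when $\{r_n\}$ is nonincreasing.*

*Proof.* By the subdifferential sum rule, some $\xi\in\partial g(z)$ satisfies $-\xi\in N_{F(S)}z$. So $g(z)-g(v)\le\|\xi\|\operatorname{dist}(v,F(S))$, and $\kappa(r)=O(r^{\ell/(\ell-1)})$. Theorem 3.2(ii)(a) applies.

For the converse, let $S:\mathbf R^2\to\mathbf R^2$ be the resolvent, with parameter $1$, of the function $g_0$ above, where $c=1$ and $\varphi(t)=t^\ell$. By (4),
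$$\langle v-Sv,v-p\rangle\ge\|v-Sv\|^2+\operatorname{dist}(Sv,E_0)^\ell\quad\text{for }p\in E_0,$$
which implies (17). Take $g(s,t)=-t$ and $f\equiv z=(\frac34,0)$. Then $\Omega=E_0$ and $u_n=x_n+(0,r_n)$.

Suppose that $x_n\to z$, and put $t_n=(r_n/2)^{1/(\ell-1)}$. For large $n$, (15) gives $\langle u_n-Su_n,(1,t_n)\rangle\le t_n^\ell$. Therefore
$$(1-\alpha_n)\beta_n(r_n/2)^{\ell/(\ell-1)}\le\langle x_{n+1}-x_n,(1,t_n)\rangle+2\alpha_n\|x_n-z\|.$$
Since $\{t_n\}$ is monotone, summation by parts bounds any sum of consecutive inner products, starting at index $m$, by $O(\sup_{k\ge m}\|x_k-z\|)$. This proves negligibility. $\square$

Finally, we compare (2) with arbitrary algorithms. A **test problem** has $C=[-1,1]^3$, $Sx=x+(0,1,0)$, and the bifunction of a continuous convex function $g$ on $C$. Its set $G$ is nonempty. It consists of the maximizers of the second coordinate over $\operatorname{argmin}g$, translated by $(0,1,0)$.

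At each step an **algorithm** chooses $x\in\mathbf R^3$ and $r>0$, receives the exact value $T_rx$, and outputs a point. Its choices and outputs may be arbitrary deterministic functions of the answers received so far. It *solves* the problem if its outputs converge to some point of $G$.

**Theorem 4.3.** *Let $\Phi$ be a nonempty family of growth functions satisfying $\varphi(t)\le t^2$. The following are equivalent.*

1. *Some algorithm solves every test problem that has growth $\varphi$ for some $\varphi\in\Phi$.*
2. *There is a growth function $\varphi_0$ such that each $\varphi\in\Phi$ satisfies $\varphi\ge\varphi_0$ on some neighborhood of $0$.*
3. *For any sequences satisfying (3) with $\alpha_n>0$, there is a single sequence $\{r_n\}$ for which statement 1 of Theorem 4.1 holds for every $\varphi\in\Phi$.*

*In particular, no algorithm solves all test problems.*

*Proof.* Assume 2. Choose $r_n$ with $\Psi_{\varphi_0}(r_n/n)\le\alpha_n/n$. Theorem 4.1, applied to $\varphi_0$, gives 3. Since (2) is an algorithm, 3 implies 1. It remains to derive 2 from an algorithm as in 1.

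*Step 1: a family of test problems.* Write points of $C$ as $(s,t,v)$. A *chain* is a sequence of closed intervals in which $I_0=[-\frac12,\frac12]$ and $I_{i+1}$ is the second or the fourth fifth of $I_i$. Let $\tau$ be the common point of these intervals, and put
$$\psi(v)=\sup_{i\ge0}5^{-i}\operatorname{dist}(v,I_i).$$
Then
$$\psi(v)\ge\tfrac1{20}(v-\tau)^2\ \text{ on }[-1,1],\qquad \psi(v)=o(|v-\tau|)\ \text{ as }v\to\tau. \tag{18}$$
For the first estimate, use the least $i$ with $5^{-i}\le|v-\tau|/2$. The second holds because $\tau$ is interior to every $I_i$.

Given integers $2\le m_1<m_2<\cdots$, put
$$\eta_k=4^{-m_k},\qquad L_k(s)=-2\sum_{j<k}\eta_j+(-1)^k\eta_ks .$$
On $[-1,1]$ the functions $L_k$ decrease, as $k\to\infty$, to a constant $L_\infty\ge-\frac16$, and $L_k-L_\infty\le4\eta_k$. For slopes $1=\varepsilon_1\ge\varepsilon_2\ge\cdots>0$, define
$$g(s,t,v)=\max\Big\{\psi(v),\ \sup_j\varepsilon_j\big(t-L_j(s)\big)\Big\}, \tag{19}$$
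where $j$ runs over either $\{1,\dots,k\}$ or all positive integers. These functions are convex and Lipschitz.

With $k$ slopes, $E=\{t\le L_k(s),\ v=\tau\}\cap C$. So $G$ is a single point, with first coordinate $(-1)^k$. By (18) the problem has growth $t^2$, and therefore the algorithm solves it.

*Step 2: answering queries.* We run the algorithm in stages. At stage $k$, the numbers $m_1,\dots,m_k$, the slopes $\varepsilon_1,\dots,\varepsilon_k$ and finitely many intervals are fixed.

On receiving a query $(x,r)$, fix one more interval so that it misses the third coordinate of $x$, preferring the left choice. Complete the chain provisionally by always choosing left. Let $g$ be the resulting function (19) with $k$ slopes, and answer $p=T_rx$.

The third coordinate of $p$ differs from $\tau$. Otherwise, moving it slightly toward that of $x$ would decrease $rg+\frac12\|\cdot-x\|^2$, by (18). Hence $g(p)>0$.

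Fix the provisional intervals up to an index $i$ with $5^{-i}\le g(p)/4$, using as few as possible. Require all future slopes to be at most $g(p)/4$. Every term of (19) that has not been fixed is then at most $g(p)/2$ on $C$. So every later version of $g$ agrees with the present one near $p$. By convexity, the answer $p$ remains correct.

End stage $k$ as soon as it produces an output whose first coordinate $s$ satisfies $(-1)^ks>\frac12$. This must happen. An endless stage would be a valid run on a problem with $k$ slopes, and the algorithm solves that problem.

Let $\varepsilon_{k+1}$ be the largest slope allowed by the requirements so far. It is positive and depends only on $m_1,\dots,m_k$. For $m\ge2$, let $\theta_m$ be its minimum over the finitely many choices of $k$ and $2\le m_1<\dots<m_k\le m$. The sequence $\{\theta_m\}$ is positive and nonincreasing.

*Step 3: a common minorant.* We claim that each $\varphi\in\Phi$ satisfies
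$$\varphi(4^{2-m})>4^{2-m}\theta_m\quad\text{for all large }m. \tag{20}$$
If not, choose $m_1<m_2<\cdots$ among the indices where the inequality fails, and run all the stages. This gives a function (19) on which the outputs diverge. We show that it has growth $\varphi$, contrary to 1.

Here $E=\{t\le L_\infty,\ v=\tau\}\cap C$. Take a point at distance $D<8\eta_1$ from $E$, and put $\delta=(t-L_\infty)^+$.

If $|v-\tau|\ge\delta$, then $g\ge D^2/40\ge\varphi(D)/40$.

Otherwise $D\le2\delta$, and $8\eta_{k+1}\le\delta<8\eta_k$ for some $k$. Then
$$g\ge\varepsilon_{k+1}(\delta-4\eta_{k+1})\ge\tfrac14\varepsilon_{k+1}D,$$
while convexity and the choice of $m_k$ give
$$\varphi(D)\le D\,\frac{\varphi(16\eta_k)}{16\eta_k}\le D\theta_{m_k}\le D\varepsilon_{k+1}.$$
Thus $g\ge\varphi(D)/4$, and (20) is proved.

Put $\theta(t)=\theta_m$ for $4^{2-m}\le t<4^{3-m}$, and let $\varphi_0(t)=\int_0^t\theta(s)\,ds$. This is a growth function. By (20) and convexity, each $\varphi\in\Phi$ satisfies $\varphi(t)\ge t\theta(t)\ge\varphi_0(t)$ near $0$. This proves 2.

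For the last assertion, let $\Phi$ consist of all growth functions bounded by $t^2$. For any $\varphi_0$, it contains $t^2\varphi_0(t)/\varphi_0(1)$, which is smaller than $\varphi_0(t)$ for small $t>0$. So 2 fails, and hence so does 1. $\square$

A test problem can also be posed in the setting of Theorem 3.2. Take $C=\mathbf R^3$, let $S$ be the resolvent of $g$, and let $T$ be the bifunction of $(s,t,v)\mapsto-t$. Theorem 4.3 then shows that the condition on $\kappa$ cannot be omitted for any choice of parameters. The necessity statements in this section concern classes of problems, and an individual problem may converge under weaker conditions.

## References

[1] H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations*, **248** (2010), 1315–1344.

[2] H. Attouch, M.-O. Czarnecki and J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.*, **21** (2011), 149–173.

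[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna and M. Seidel, Computing spectra – on the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[5] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

[6] L.M. Briceño-Arias and P.L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, *SIAM J. Optim.*, **21** (2011), 1230–1250.

[7] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.*, **15** (2005), 555–572.

[8] P.L. Combettes and S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6** (2005), 117–136.

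[9] S. Iemoto and W. Takahashi, Viscosity approximation methods for equilibrium problem and nonexpansive mapping in Hilbert spaces, *Yokohama Math. J.*, **54** (2008).

[10] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.

[11] G. Marino and H.K. Xu, Explicit hierarchical fixed point approach to variational inequalities, *J. Optim. Theory Appl.*, **149** (2011), 61–78.

[12] A. Moudafi, Viscosity approximation methods for fixed-point problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.

[13] A. Moudafi, Proximal methods for a class of bilevel monotone equilibrium problems, *J. Global Optim.*, **47** (2010), 287–292.

[14] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641–3645.

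[16] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454.

[17] S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, *J. Optim. Theory Appl.*, **147** (2010), 27–41.

[18] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 473–504.
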